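# Replicable tomography from state-preparation unitaries

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many applications of a state-preparation unitary and its inverse are needed for *replicable* tomography, in which two runs sharing a random seed must return the identical classical description, except with probability $\delta$. From copies of a $d$-dimensional pure state, this takes $\widetilde\Theta(d^2/(\varepsilon\delta)^2)$ samples for $\ell_2$-error $\varepsilon$. With the unitary, we show that $\widetilde O\big(\frac d\varepsilon(\frac1\delta+d^{o(1)})\big)$ queries suffice and $\Omega(\frac d{\varepsilon\delta})$ are necessary. The unitary thus gives a nearly quadratic speedup in the dimension, which it does not do for ordinary tomography. The same bounds hold for rank-$r$ states in trace norm, with $dr$ in place of $d$. For every fixed $c>0$, a polynomial-time version uses $\widetilde O(d^{1+c}/\varepsilon)$ queries on average for pure states, with only polylogarithmic dependence on $1/\delta$.

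The upper bounds follow from a replicable algorithm for estimating $m$ expectation values, which matches the known non-replicable bound $\widetilde O(\|\sum_jE_j^2\|^{1/2}/\varepsilon)$ up to a factor $1/\delta+m^{o(1)}$. It evaluates a randomized rounding of the unknown vector without ever learning that vector precisely.

## 1 Introduction

Tomography turns a quantum state into a list of numbers. That list is random: two runs of the same procedure give two different approximations. This matters whenever more than accuracy is required. Two parties may need to agree on the description without communicating, or it may be hashed into a key. Tomography may also run in superposition inside a larger algorithm, whose workspace can be cleanly uncomputed only if the input determines the answer.

Van Apeldoorn, Cornelissen, Gilyén and Nannicini [ACGN23] studied tomography with access to a unitary that prepares the state, and to its inverse. For pure states this reduces the cost from $\widetilde\Theta(d/\varepsilon^2)$ copies to $\widetilde\Theta(d/\varepsilon)$ queries, leaving the dependence on $d$ unchanged. One of their tools is a random shift, drawn afresh in each run, that makes phase estimation unbiased. A shift that is *shared* between runs can instead make one estimated number repeatable. We ask what it costs to make the entire description repeatable.

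Some shared randomness is unavoidable. Output probabilities vary continuously along a path of unitaries, so an output that always has probability above $1/2$ can never change. We therefore use the notion of replicability from [ILPS22]: two runs with the same seed must agree with probability at least $1-\delta$. Throughout, $d$ is the dimension, $r$ is a known bound on the rank, and $m$ is the number of observables. The notation $\widetilde O$ hides powers of $\log(md/\delta)$.

**Related work.** Ordinary trace-norm tomography takes $\widetilde\Theta(dr/\varepsilon^2)$ copies [HHJ+17, OW16] or $\widetilde O(dr/\varepsilon)$ queries [ACGN23]. The query bound rests on an algorithm for multiple expectation values that extends [HWM+22].

Rounding to a randomly shifted grid goes back at least to Saks and Zhou [SZ99], and Ta-Shma [Ta13] used it to make phase estimation consistent. Ananth, Lin and Yuen [ALY24] round the output of tomography to extract nearly deterministic strings from pseudorandom states. For classical samples, Hopkins et al. [HIK+24] showed that replicable mean estimation is equivalent to tiling space with small surface area, as in [KORW08], and that it costs an extra factor of the dimension. See also [BGH+23, BBE+26].

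We know of no earlier study of the query complexity of replicable tomography. Known tools suggest estimating first and rounding afterwards. With the best possible rounding, the estimate must be $\sqrt d/\delta$ times more precise than the final answer, which costs $\widetilde O(d^{3/2}/(\varepsilon\delta))$ queries for a pure state. To do better, we let the seed decide what is measured.

**Our results.** The main theorem concerns expectation values.

**Theorem 10 (informal).** *Let $\sigma=\|\sum_{j=1}^mE_j^2\|^{1/2}$. All the values $\operatorname{Tr}(\rho E_j)$ can be replicably estimated to error $\varepsilon$ with $\widetilde O\big(\frac\sigma\varepsilon(\frac1\delta+m^{o(1)})\big)$ queries. For every fixed $c>0$, a polynomial-time algorithm does so with $\widetilde O(m^c\sigma/\varepsilon)$ queries in expectation.*

The value that the runs agree on depends only on the seed and the true expectation values, so it is the same for different circuits preparing the same state. Its error is exactly Gaussian with independent coordinates, which is what the conversion to matrix norms requires.

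**Theorems 11, 12 and 17 (informal).** *Let $Q=\min\{d^{1/2+1/q}/\varepsilon,\ \varepsilon^{-1/(1/2-1/q)}\}$ for pure states in $\ell_q$-norm, and $Q=dr^{1/q}/\varepsilon$ for mixed states in Schatten $q$-norm. Replicable tomography is possible with $\widetilde O(Q(1/\delta+d^{o(1)}))$ queries. For small enough $\varepsilon$ and $\delta$, it requires $\Omega(Q/\delta)$ queries, or $\Omega(Q^2/\delta^2)$ copies.*

Here $Q$ is the bound of [ACGN23] for ordinary tomography. The query bounds match up to logarithms when $\delta\le d^{-c}$ for any fixed $c>0$. For larger $\delta$ a gap of $d^{o(1)}$ remains. The copy bound is tight up to logarithms (Proposition 13).

| | Pure, $\ell_2$-norm | Rank $r$, trace norm |
|---|---|---|
| Ordinary, copies | $d/\varepsilon^2$ | $dr/\varepsilon^2$ |
| Ordinary, queries | $d/\varepsilon$ | $dr/\varepsilon$ |
| Replicable, copies (tight) | $d^2/(\varepsilon\delta)^2$ | $(dr)^2/(\varepsilon\delta)^2$ |
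| Replicable, queries, estimate then round | $d^{3/2}/(\varepsilon\delta)$ | $(dr)^{3/2}/(\varepsilon\delta)$ |
| **Replicable, queries, upper bound** | $\frac d\varepsilon(\frac1\delta+d^{o(1)})$ | $\frac{dr}\varepsilon(\frac1\delta+d^{o(1)})$ |
| **Replicable, queries, lower bound** | $d/(\varepsilon\delta)$ | $dr/(\varepsilon\delta)$ |

*Table 1: Worst-case costs, up to polylogarithmic factors.*

The algorithm arranges the $m$ coordinates as the leaves of a tree. Each node keeps a short list of candidate roundings of the coordinates below it. Comparing two candidates at a node with $b$ leaves means estimating a linear combination of $b$ observables with Gaussian coefficients, which is $\sqrt b$ times more expensive than estimating one observable. But there are only $m/b$ such nodes, and estimating them together costs a factor $\sqrt{m/b}$. Every level of the tree therefore costs about as much as ordinary estimation. No decision is final below the root, so runs may hold different lists and still agree on the winner.

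## 2 Preliminaries

### 2.1 Notation and computational model

We write $\|\cdot\|_q$ for the $\ell_q$-norm of a vector or the Schatten $q$-norm of a matrix, and $\|\cdot\|$ for the operator norm. The index $q$ is a fixed constant, with the conventions $1/0=\infty$ and $1/\infty=0$.

A *query* is a controlled application of $U$ or $U^\dagger$. Here $U|0\rangle$ is either the pure state $|\psi\rangle=\sum_j\alpha_j|j\rangle$ or a purification of $\rho\in\mathbb C^{d\times d}$. A *conditional copy* is the state $(|0\rangle|\psi\rangle+|1\rangle|0\rangle)/\sqrt2$.

The seed $\omega$ is a read-only table of independent uniform real numbers, independent of the input. For a fixed seed, an algorithm is a quantum circuit with countably many possible outputs. In running times, seed look-ups and operations on real numbers have unit cost.

**Definition 1.** An algorithm is an *$(\varepsilon,\delta)$-replicable estimator* if the following hold on every input.

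- Its output has error at most $\varepsilon$ with probability at least $1-\delta$.
- Two runs with the same seed, and otherwise independent, give the same output with probability at least $1-\delta$.

It *computes $\Phi_\omega$ with error $\delta$* if, on every input, its output equals $\Phi_\omega(\text{state})$ with probability at least $1-\delta$. All probabilities are over both the seed and the measurements.

Two runs of an algorithm that computes $\Phi_\omega$ with error $\delta$ agree with probability at least $1-2\delta$. All our algorithms are of this kind.

### 2.2 Expectation values and Gaussian rounding

The following lemma is the only quantum subroutine in our query algorithms.

**Lemma 2** ([ACGN23, Section 7.2]). *Let $F_1,\dots,F_N$ be known Hermitian $d\times d$ matrices with $\|\sum_iF_i^2\|\le V^2$, and let $\delta\le1/6$. With $O((1+V/\eta)\log^2(Nd/\delta))$ queries, one can estimate every $\operatorname{Tr}(\rho F_i)$ to within $\eta$, with failure probability at most $\delta$. Given block-encodings of the $F_i/\nu$ with $\nu\ge\eta$, the running time is polynomial in $N$, $\nu/\eta$, $\log(1/\delta)$ and the number of qubits.*

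**Lemma 3** ([Tro15, Theorem 4.1.1]). *Let $Y=\sum_jg_jD_j$, where the $g_j$ are independent standard Gaussians and the $D_j$ are fixed $d_1\times d_2$ matrices. If $\|\sum_jD_jD_j^\dagger\|\le v$ and $\|\sum_jD_j^\dagger D_j\|\le v$, then $\Pr[\|Y\|\ge t]\le(d_1+d_2)e^{-t^2/(2v)}$.*

We use the next lemma only for the model with copies.

**Lemma 4** (correlated sampling, see [AS19]). *There is a random map $R^0_\omega:\mathbb R^m\to\mathbb R^m$ such that, for all $x$ and $y$, we have $R^0_\omega(x)\sim N(x,I)$ and*
$$\Pr[R^0_\omega(x)\ne R^0_\omega(y)]\le2\,d_{\rm TV}(N(x,I),N(y,I))\le\|x-y\|_2 .$$

## 3 Intermezzo: rounding along a tree

This section is classical. We define a rounding $R_\omega(x)$ and show that it is determined by a few comparisons at each node of a tree. At the leaves we use the Poisson representation of a distribution [LE18]. The exponents that increase from level to level are borrowed from Ruelle's probability cascades [Rue87]. A different recursive construction of tilings with small surface area appears in [NR23].

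### 3.1 Construction

Fix integers $k\ge2$ and $L\ge1$, and reals $\gamma>0$ and $\kappa\ge0$. Put $n=k^L$ and $p=1+\gamma$. Consider the complete $k$-ary tree with leaves $1,\dots,n$, which has fewer than $2n$ nodes. For a node $v$ at height $\ell$, let $B_v$ be the set of leaves below it and let $\beta_v=p^\ell$. Leaves have height $0$.

The seed gives each node a countable set $\mathcal C_v$ of *candidates*. Each candidate $a$ has a position $z_a\in\mathbb R^{B_v}$ and, for $x\in\mathbb R^n$, an *energy* $H_a(x)$.

- At a leaf $j$, the set $\mathcal C_j$ is a Poisson process of unit intensity on $\mathbb R\times(0,\infty)$, stored one unit square at a time. A point $a=(z,t)$ has position $z$ and energy
$$H_a(x)=\tfrac12(z-x_j)^2+\ln t .$$
- At a node $v$ with children $v_1,\dots,v_k$, let $\mathcal C_v=\mathcal C_{v_1}\times\dots\times\mathcal C_{v_k}$. Positions are concatenated. Each tuple $a=(a_1,\dots,a_k)$ has its own independent exponential variable $\tau_a$ of mean one, and
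$$H_a(x)=\sum_iH_{a_i}(x)+\beta_v^{-1}\ln(\tau_a+\kappa).$$

We define $R_\omega(x)$ as the position of the candidate of least energy at the root. For candidates $a,b$ of the same node, the energy difference is affine in $x$:
$$H_a(x)-H_b(x)=H_a(0)-H_b(0)-\langle z_a-z_b,\,x_{B_v}\rangle. \tag{1}$$

Fix $x$ from now on. For $a\in\mathcal C_v$, define its *excess* $u_a=\beta_v(H_a-\min_{b\in\mathcal C_v}H_b)$, and define the *window* $W_v(u)=\{a\in\mathcal C_v:u_a\le u\}$.

To see that the minima exist, we give each candidate an *arrival time* $s_a$, which within each node is proportional to $e^{\beta_vH_a}$. Write $N_v(t)=\#\{a\in\mathcal C_v:s_a\le t\}$ and $s_v^*=\min_as_a$.

At a leaf, set $g=z-x_j$ and $s_a=t/\varphi(g)$, where $\varphi$ is the standard Gaussian density. Since $dz\,dt=\varphi(g)\,dg\,ds$, the arrival times form a Poisson process of unit rate. The offsets $g$ are independent standard Gaussians, independent of the arrival times.

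At an inner node, suppose inductively that $Z_i=\sum_{b\in\mathcal C_{v_i}}e^{-pu_b}$ is finite for each child. Set
$$w_a=\prod_i\frac{e^{-pu_{a_i}}}{Z_i},\qquad s_a=\frac{\tau_a+\kappa}{w_a}. \tag{2}$$
The weights $w_a$ form a product probability distribution. Conditioned on everything below $v$, the $s_a$ are independent and $\Pr[s_a\le t]\le tw_a$.

In both cases $\mathbb E N_v(t)\le t$. So, almost surely, finitely many candidates arrive by any given time, their times are distinct, and $\sum_as_a^{-p}<\infty$. Since $u_a=\ln(s_a/s^*_v)$, the induction continues.

**Lemma 5.** *Let $a(v,i)$ be the candidate of $i$-th lowest energy at $v$. For fixed $i$ and $\ell$, the concatenation of the positions $z_{a(v,i)}$ over all nodes of height $\ell$ has law $N(x,I_n)$. In particular, $R_\omega(x)\sim N(x,I_n)$.*

*Proof.* Relabel the points at each leaf in order of arrival. Given the Poisson processes, the relabelled $\tau$-variables are still independent exponentials, so they are independent of these processes. The energy of a relabelled candidate depends only on leaf arrival times and $\tau$-variables. Conditioning on these fixes which point is used at each leaf, and leaves the offsets independent and standard Gaussian. ∎

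### 3.2 Few candidates matter

Let $0<\delta\le1/2$ and put
$$t_0=2\ln(80n/\delta),\qquad M=6t_0,\qquad A=pM/\gamma .$$
We use two settings of the parameters, each with a window size $h$.

- **Wide trees:** $k$ and $L$ are arbitrary, $\gamma=L+1$, $\kappa=0$, and $e^h=(20nt_0A/\delta)^{1/L}$.
- **Binary trees:** $k=2$, $\gamma\le1$, $\kappa=A^{-2}(4A)^{-2p/\gamma}$, and $e^h=(t_0/\kappa)^{1/\gamma}$.

Let $\Gamma$ be the excess of the second-best candidate at the root.

**Lemma 6.** *In both settings there is an event $\mathcal G$, of probability at least $1-\delta/5$, on which:*

*(i) every node satisfies $s^*_v\le t_0$ and $|W_v(u)|\le Me^u$ for all $u\ge0$;*

*(ii) every inner node satisfies $W_v(h)\subseteq W_{v_1}(h)\times\dots\times W_{v_k}(h)$.*

*Moreover, $\Pr[\mathcal G\text{ and }\Gamma\le\eta]\le6\eta$ for every $\eta>0$.*

*Proof.* Call $v$ *good* if $s_v^*\le t_0$ and $N_v(t)\le6t$ for all $t\ge t_0$. A good node satisfies (i), since all of $W_v(u)$ arrives by time $t_0e^u$. Writing $e^{-pu_b}=\int_{u_b}^\infty pe^{-py}dy$, we also get
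$$\sum_{b\in\mathcal C_v:\ u_b\ge u}e^{-pu_b}\le\int_u^\infty pe^{-py}Me^y\,dy=Ae^{-\gamma u}.$$

Condition on everything below an inner node $v$, and suppose that its children are good. Then $1\le Z_i\le A$, and for each $i$,
$$\sum_{a:\ u_{a_i}>u}w_a\le Ae^{-\gamma u}. \tag{3}$$
We claim that the candidates with $w_a\ge\kappa$ have total weight at least $1/2$. This is trivial for wide trees. For binary trees, take $u=\ln(4A)/\gamma$. By (3), weight at least $1/2$ lies on pairs with $u_{a_1},u_{a_2}\le u$, and these have $w_a\ge A^{-2}e^{-2pu}=\kappa$. Consequently, for $t\ge1$,
$$\Pr[s^*_v>t]=\exp\Big(-\sum_a\max\{tw_a-\kappa,0\}\Big)\le e^{-(t-1)/2}. \tag{4}$$

The count $N_v(t)$ is a sum of independent indicators with total mean at most $t$. Hence $\mathbb Ee^{N_v(t)}\le e^{(e-1)t}$ and $\Pr[N_v(t)\ge3t]\le e^{-t}$. Apply this at $t=t_0,2t_0,4t_0,\dots$. Together with (4), it shows that $v$ fails to be good with probability at most
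$$e^{-(t_0-1)/2}+2e^{-t_0}\le4e^{-t_0/2}.$$
The same estimates hold at a leaf. So all nodes are good, except with probability $8ne^{-t_0/2}=\delta/10$.

For (ii) in a binary tree, let $v$ be good and $a\in W_v(h)$. By (2),
$$\kappa e^{pu_{a_i}}\le\kappa/w_a\le s_a\le t_0e^h .$$
Thus $pu_{a_i}\le h+\ln(t_0/\kappa)=ph$, as required.

For (ii) in a wide tree, suppose that the children of $v$ are good. By (3), the expected number of candidates that arrive by time $t_0e^h$ and have some $u_{a_i}>h$ is at most
$$t_0e^h\cdot kAe^{-\gamma h}=kt_0Ae^{-Lh}.$$
There are at most $2n/k$ inner nodes, so the sum over them is at most $\delta/10$. A good node with no such candidate satisfies (ii). Let $\mathcal G$ be the event that all nodes are good and (ii) holds.

Finally, condition on everything below the root, with good children, and then on the first arrival and its time $s^*$. Each $s_a$ has hazard rate at most $w_a$. So another candidate arrives by time $e^\eta s^*$ with probability at most $(e^\eta-1)s^*$. By (4) we have $\mathbb Es^*\le3$, which gives the bound $6\eta$ for $\eta\le1$. For larger $\eta$ there is nothing to prove. ∎

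## 4 Replicable estimation of multiple expectation values

Let $E_1,\dots,E_m$ be Hermitian, and pad them with zero matrices to $n=k^L\ge m$ observables. Put
$$\sigma=\Big\|\sum_jE_j^2\Big\|^{1/2},\qquad S=\sigma/\varepsilon\ge1,\qquad x_j=\operatorname{Tr}(\rho E_j)/\varepsilon .$$
Our goal is to compute $R_\omega(x)$.

### 4.1 Comparing candidates

Set
$$K=\lceil Me^{h+2}\rceil,\qquad g_0=\sqrt{2\ln(20nK/\delta)},\qquad\Lambda=2\ln\big(20(L+1)Knd/\delta\big).$$
For the analysis only, define
$$G_{v,i}=\sum_{j\in B_v}(z_{a(v,i),j}-x_j)\,E_j/\varepsilon .$$

**Lemma 7.** *Except with probability $3\delta/10$, the following hold.*

*(iii) At each leaf $j$, the $K$ candidates of lowest energy satisfy $|z-x_j|\le g_0$.*

*(iv) At each leaf $j$, the unit squares meeting $[x_j-g_0-2,\,x_j+g_0+2]\times(0,t_0e^h]$ contain $O(g_0t_0e^h)$ points.*

*(v) For every height $\ell$ and every $i\le K$, we have $\|\sum_{v\text{ of height }\ell}G_{v,i}^2\|\le\Lambda S^2$.*

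*Proof.* Item (iii) fails with probability at most $2nKe^{-g_0^2/2}=\delta/10$. In (iv), each count is Poisson with mean at least $t_0$. It exceeds three times its mean with probability at most $e^{-t_0}\le\delta/(10n)$.

For (v), let $v(j)$ be the ancestor of leaf $j$ at height $\ell$, and let $D_j=|v(j)\rangle\otimes E_j/\varepsilon$. By Lemma 5, the matrix $Y=\sum_v|v\rangle\otimes G_{v,i}$ is distributed as $\sum_jg_jD_j$. Both
$$\sum_jD_j^\dagger D_j=\sum_jE_j^2/\varepsilon^2\qquad\text{and}\qquad\sum_jD_jD_j^\dagger=\bigoplus_v\sum_{j\in B_v}E_j^2/\varepsilon^2$$
have norm at most $S^2$. Since $Y^\dagger Y=\sum_vG_{v,i}^2$, Lemma 3 bounds the failure probability by $2nd\,e^{-\Lambda/2}$. A union bound over $\ell$ and $i$ gives $\delta/10$. ∎

Suppose that each node $v$ of height $\ell$ holds a nonempty list $\mathcal L_v$ drawn from its $K'$ lowest-energy candidates, where $K'\le K$. Pick $b_v\in\mathcal L_v$, and for $a\in\mathcal L_v$ form the known observable
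$$F_a=\sum_{j\in B_v}(z_{a,j}-z_{b_v,j})\,E_j/\varepsilon .$$
By (1), the difference $H_a-H_{b_v}$ is a known number minus $\operatorname{Tr}(\rho F_a)$.

Each nonzero $F_a$ equals $G_{v,i}-G_{v,i'}$ for distinct $i,i'\le K'$. Hence $F_a^2\preceq2\sum_{i\le K'}G_{v,i}^2$, and (v) gives
$$\Big\|\sum_v\sum_{a\in\mathcal L_v}F_a^2\Big\|\le2K'^2\Lambda S^2. \tag{5}$$
This holds however the lists were chosen, so they may depend on earlier measurements.

Let $\mathrm{Compare}(\ell,\eta)$ be a single call to Lemma 2 on all these observables, with the bound (5) and precision $\eta\le1$. It uses $\widetilde O(K'S/\eta)$ queries. It returns estimates $\widetilde H_a$ that are within $\eta$ of $H_a$, up to an additive constant common to each node. We take $K'=\lceil e^2M\rceil$ at the root and $K'=K$ elsewhere.

Given such estimates on a finite set $\mathcal S\subseteq\mathcal C_v$, *pruning at $u$* means keeping the candidates with $\beta_v(\widetilde H_a-\min_{b\in\mathcal S}\widetilde H_b)\le u+1$.

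**Lemma 8.** *Suppose that $W_v(u)\subseteq\mathcal S$ and that the estimates have error at most $1/(2\beta_v)$, up to a common constant. Then the pruned list contains $W_v(u)$ and is contained in $W_v(u+2)$.*

*Proof.* The set $\mathcal S$ contains the true minimizer. So $\beta_v(\widetilde H_a-\min_b\widetilde H_b)$ differs from $u_a$ by at most $1$. ∎

### 4.2 The algorithm

Let $I=\lceil\log_2(240/\delta)\rceil$. Every call to Lemma 2 is made with failure probability $\delta/(10(L+I+2))$.

> **Algorithm 1.**
>
> 1. Use Lemma 2 to find $y$ with $\|y-x\|_\infty\le1/(2g_0+4)$. At each leaf $j$, take the points in $[y_j-g_0-1,\,y_j+g_0+1]\times(0,t_0e^h]$, set $\widetilde H_a=H_a(y)$, and prune at $h$ to get $\mathcal L_j$.
> 2. For $\ell=1,\dots,L$, run $\mathrm{Compare}(\ell-1,\,1/(2kp^\ell))$. At each node $v$ of height $\ell$, and for each $a\in\mathcal L_{v_1}\times\dots\times\mathcal L_{v_k}$, set
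> $$\widetilde H_a=\sum_i\widetilde H_{a_i}+p^{-\ell}\ln(\tau_a+\kappa).$$
> Prune at $h$ to get $\mathcal L_v$, except that the root is pruned at $0$.
> 3. For $i=0,\dots,I$, run $\mathrm{Compare}(L,\,2^{-i}p^{-L})$. If some candidate's estimate is lower than all the others by more than $2^{1-i}p^{-L}$, return its position.
>
> Return $0$ if Step 3 finds no winner, if a list is empty or longer than $K'$, if (5) fails, or if a leaf has more points than (iv) allows.

**Proposition 9.** *Algorithm 1 computes $R_\omega(x)$ with error $\delta$. Up to powers of $\log(ndK/\delta)$, it makes $O(p^LS(LkK+1/\delta))$ queries in the worst case and $O(p^LS\,LkK)$ queries in expectation.*

*Proof.* Assume that (i)–(v) hold and that all calls to Lemma 2 succeed. This fails with probability at most $6\delta/10$. We show by induction on the height that every node below the root satisfies
$$W_v(h)\subseteq\mathcal L_v\subseteq W_v(h+2). \tag{6}$$
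By (i), such a list is drawn from the $K$ lowest-energy candidates, as Compare requires.

At a leaf, any $a=(z,t)\in W_j(h)$ has $t\le s_a\le t_0e^h$ by (i), and $|z-x_j|\le g_0$ by (iii). So it lies in the rectangle of Step 1. Every point of that rectangle satisfies
$$|H_a(y)-H_a(x)|=|x_j-y_j|\cdot\Big|z-\frac{x_j+y_j}2\Big|\le\frac12 .$$
Lemma 8 gives (6).

At an inner node, the product of the children's lists contains $W_v(h)$ by (ii). The $k$ errors add up to at most $1/(2\beta_v)$, so Lemma 8 again gives (6). At the root, the same argument gives a list between $W_v(0)$ and $W_v(2)$. This list contains the minimizer and has at most $e^2M$ elements.

Any candidate returned in Step 3 is therefore the minimizer. Round $i$, if reached, returns it whenever $\Gamma>4\cdot2^{-i}$. By Lemma 6, exhausting all rounds adds at most $24\cdot2^{-I}\le\delta/10$ to the failure probability.

Up to logarithms, Step 1 costs $S$ queries, Step 2 costs $LkKp^LS$, and round $i$ of Step 3 costs $2^ip^LS$. Summing gives the worst-case bound. Round $i\ge1$ is reached with probability at most $48\cdot2^{-i}+\delta$. Since $\sum_{i\le I}2^i(48\cdot2^{-i}+\delta)=O(I)$, the bound in expectation follows. ∎

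**Theorem 10.** *Let $m\ge2$, $0<\varepsilon\le\sigma$ and $0<\delta\le1/2$, and write $\mu=(\operatorname{Tr}\rho E_j)_{j\le m}$. In each case below there is a random map $\Phi_\omega$, with $\Phi_\omega(\mu)\sim N(\mu,\varepsilon^2I_m)$ for every $\mu$, and an algorithm that computes $\Phi_\omega(\mu)$ with error $\delta$.*

*(a) The algorithm makes $\widetilde O\big(\frac\sigma\varepsilon(\frac1\delta+m^{o(1)})\big)$ queries in the worst case.*

*(b) For any fixed $c\in(0,1]$, the algorithm makes $\widetilde O(m^c\sigma/\varepsilon)$ queries in expectation and $\widetilde O(m^c\sigma/(\varepsilon\delta))$ in the worst case. Given block-encodings of the $E_j$, it runs in time polynomial in $m$, $1/\varepsilon$, $1/\delta$ and the number of qubits.*

*Proof.* Let $\Phi_\omega(\mu)$ consist of the first $m$ coordinates of $\varepsilon R_\omega(x)$. Lemma 5 gives its law.

(a) Use a wide tree with $k=\lceil m^{1/L}\rceil$. Then $p^L=(L+2)^L$ and $kK=\widetilde O((m^2/\delta)^{1/L})$. Choose the largest $L\ge2$ with $(L+2)^L\le16\log_2m$. Then $Lp^L$ is polylogarithmic, and $L\to\infty$ as $m\to\infty$. By the weighted AM–GM inequality,
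$$(m^2/\delta)^{1/L}\le1/\delta+m^{2/(L-1)} .$$
Proposition 9 now gives the claim.

(b) Use a binary tree with $L=\lceil\log_2m\rceil$ and $\gamma=c/2$. Then $p^L\le2m^c$, and $K=A^{O(1/\gamma^2)}$ is polylogarithmic in $m/\delta$. Proposition 9 gives the query bounds.

Each inner node examines at most $K^2$ pairs, and (iv) bounds the work at a leaf. The coefficients of $F_a$ are at most $(2g_0+2)/\varepsilon$ in absolute value. A linear combination of block-encodings [ACGN23, Section 2.2] therefore encodes $F_a/\nu$ with $\nu=n(2g_0+2)/\varepsilon$. So each call to Lemma 2 takes polynomial time. ∎

For constant $\delta$, taking instead $L\approx\sqrt{\log m/\log\log m}$ in (a) gives the explicit overhead $2^{O(\sqrt{\log m\log\log m})}$.

## 5 Replicable tomography

In this section $\varepsilon\le1$, and we apply Theorem 10 with $\delta$ divided by a suitable constant. Separate calls use separate parts of the seed.

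### 5.1 Pure states

**Theorem 11.** *Let $q\in[2,\infty]$ and*
$$Q_{\rm pure}=\min\big\{d^{1/2+1/q}/\varepsilon,\ \varepsilon^{-1/(1/2-1/q)}\big\}.$$
*There is an $(\varepsilon,\delta)$-replicable $\ell_q$-norm estimator of $\alpha$ that makes $\widetilde O(Q_{\rm pure}(1/\delta+d^{o(1)}))$ queries. For every fixed $c>0$, there is a polynomial-time one that makes $\widetilde O(d^cQ_{\rm pure})$ queries in expectation.*

*Proof.* One query prepares a conditional copy. On it, the observables
$$X_j=|0,j\rangle\langle1,0|+|1,0\rangle\langle0,j|,\qquad Y_j=i|0,j\rangle\langle1,0|-i|1,0\rangle\langle0,j|$$
have expectations $\operatorname{Re}\alpha_j$ and $\operatorname{Im}\alpha_j$. Both square to $|0,j\rangle\langle0,j|+|1,0\rangle\langle1,0|$. So those with $j$ in a set $J$ have $\sigma^2=2|J|$.

Apply Theorem 10 with standard deviation $\Theta(\eta/\sqrt{\log(d/\delta)})$. This estimates the amplitudes in $J$ to within $\eta$, with $S=\widetilde O(\sqrt{|J|}/\eta)$. Taking all indices and $\eta=\varepsilon/d^{1/q}$ gives the first term of $Q_{\rm pure}$.

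For the second term, let $q>2$. First apply Theorem 10 to $|\psi\rangle$ and the projectors $|j\rangle\langle j|$, for which $\sigma=1$, to estimate every $|\alpha_j|^2$ to within $\eta^2/4$. Let $J$ contain the indices whose estimate is at least $\eta^2/2$. With probability $1-O(\delta)$, the following all hold:

- $J$ is the set prescribed by the seed and the state;
- $J$ contains every $j$ with $|\alpha_j|\ge\eta$;
- $|J|\le4/\eta^2$.

We give up if $J$ is larger. Otherwise, estimate the amplitudes in $J$ to within $\eta$ and output $0$ elsewhere. Both calls have $S=\widetilde O(\eta^{-2})$.

The $\ell_\infty$-error is at most $\eta$. For finite $q$, the $q$-th power of the $\ell_q$-error is at most $|J|\eta^q+\eta^{q-2}\le5\eta^{q-2}$. It suffices to take $\eta^{-2}=O(\varepsilon^{-1/(1/2-1/q)})$. ∎

### 5.2 Mixed states

**Theorem 12.** *Let $q\in[1,\infty]$ and $Q_{\rm mixed}=dr^{1/q}/\varepsilon$. The conclusions of Theorem 11 hold for Schatten $q$-norm estimation of states of rank at most $r$, with $Q_{\rm mixed}$ in place of $Q_{\rm pure}$.*

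*Proof.* Take the $d^2$ observables $|j\rangle\langle j|$, $(|j\rangle\langle l|+|l\rangle\langle j|)/\sqrt2$ and $i(|j\rangle\langle l|-|l\rangle\langle j|)/\sqrt2$, where $j<l$. They form an orthonormal basis of the Hermitian matrices, and their squares sum to $dI$.

Theorem 10 with standard deviation $\varepsilon'$ computes a matrix distributed as $\rho+\varepsilon'\sum_jg_jE_j$. By Lemma 3, its operator-norm error is at most $\eta$ with probability $1-O(\delta)$, if $\varepsilon'=\eta/\sqrt{2d\ln(2d/\delta)}$. Thus $S=\widetilde O(d/\eta)$.

Output a best rank-$r$ approximation of this matrix in operator norm, breaking ties by a fixed rule. It is within $2\eta$ of $\rho$, and the difference has rank at most $2r$. So $\eta=\varepsilon/(2(2r)^{1/q})$ suffices. ∎

### 5.3 Tomography from copies

**Proposition 13.** *The tasks of Theorems 11 and 12 can be solved with $\widetilde O(Q_{\rm pure}^2/\delta^2)$ conditional copies and $\widetilde O(Q_{\rm mixed}^2/\delta^2)$ copies, respectively.*

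*Proof.* Replace each call to Theorem 10 having standard deviation $\varepsilon'$ by $\varepsilon'R^0_\omega(\hat\mu/\varepsilon')$, where $\hat\mu$ is an ordinary estimate that does not use the seed. By Lemma 4, it suffices that $\|\hat\mu-\mu\|_2\le\delta\varepsilon'$, either in expectation or with probability $1-\delta$. There are three kinds of calls.

- The amplitudes in $J$ need $\widetilde O(|J|/(\delta\varepsilon')^2)$ conditional copies, since entrywise error $\eta$ takes $O(\log(d/\delta)/\eta^2)$ of them [ACGN23, Section 4.2].
- The probabilities $|\alpha_j|^2$ need $O(1/(\delta\varepsilon')^2)$, using empirical frequencies.
- The density matrix needs $O(d/(\delta\varepsilon')^2)$, since $N$ copies give expected squared Frobenius error $O(d/N)$ [OW16].

In each case the count is $\widetilde O(S^2/\delta^2)$. ∎

### 5.4 Tomography in superposition

**Corollary 14.** *Let $U=\sum_i|i\rangle\langle i|\otimes U_i$. Let $\Phi_\omega(i)$ be the description that one of our query algorithms computes for $U_i$ with error $\delta$, truncated to finitely many bits by a fixed rule. There are circuits $C_\omega$, making twice the worst-case number of queries, such that for every unit vector $\sum_i|i\rangle|\chi_i\rangle$,*
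$$\mathbb E_\omega\Big\|C_\omega\sum_i|i\rangle|\chi_i\rangle|0\rangle|0\rangle-\sum_i|i\rangle|\chi_i\rangle|\Phi_\omega(i)\rangle|0\rangle\Big\|_2^2\le2\delta .$$

*Proof.* Defer all measurements, run the algorithm, copy its output, and run it backwards. In branch $i$, the inner product with the ideal state equals the probability of the output $\Phi_\omega(i)$. Its average over $\omega$ is at least $1-\delta$. ∎

## 6 Lower bounds

We first show that a replicable algorithm must be very sensitive to its input, and then apply this to one family of states in both access models. The principle is the isoperimetric one of [HIK+24]. We implement it by Gaussian integration by parts, as in the score attack [CWZ23], which avoids logarithmic losses.

### 6.1 Replicability forces sensitivity

Suppose that the input is indexed by $\theta\in\mathbb R^n$. Let $P^\omega_\theta$ be the output distribution for the seed $\omega$. We say that the algorithm has *sensitivity* $T$ if $d_{\rm TV}(P^\omega_\theta,P^\omega_{\theta'})\le T\|\theta-\theta'\|_2$ for all $\omega,\theta,\theta'$.

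**Lemma 15.** *Let $\delta\le1/64$, and suppose that $\mathbb E_\omega\sum_zP^\omega_\theta(z)^2\ge1-\delta$ for every $\theta$. Suppose that each output $z$ determines a vector $c_z$ with $\|c_z\|_2\le1$, and that $\mathbb E\langle c_z,\theta\rangle\ge s\sqrt n/4$ when $\theta\sim N(0,s^2I_n)$. Then $T\ge\sqrt n/(256\,s\delta)$.*

*Proof.* Let $P_{\max}=\max_zP^\omega_\theta(z)$. For each $\theta$ we have $\mathbb E_\omega(1-P_{\max})\le\delta$, and hence $\Pr_\omega[P_{\max}\le3/4]\le4\delta$. Put
$$f(t)=\min\{1,\max\{0,4t-2\}\},\qquad F_\omega(\theta)=\sum_zf(P^\omega_\theta(z))\,c_z .$$
Near any $\theta$, at most two terms are nonzero, and each coefficient is $4T$-Lipschitz. Where $P_{\max}>3/4$, the field $F_\omega$ is locally constant. So, almost everywhere, $|\operatorname{div}F_\omega|\le8T\cdot\mathbf 1[P_{\max}\le3/4]$. Gaussian integration by parts gives
$$\mathbb E\langle F_\omega(\theta),\theta\rangle=s^2\,\mathbb E\operatorname{div}F_\omega(\theta)\le32s^2T\delta .$$

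The distance between $F_\omega(\theta)$ and $\sum_zP^\omega_\theta(z)c_z$ is at most $2(1-P_{\max})$ if $P_{\max}>3/4$, and at most $2$ otherwise. In both cases it is at most $8(1-P_{\max})$. Therefore
$$\mathbb E\langle F_\omega(\theta),\theta\rangle\ge s\sqrt n/4-8\delta\,\mathbb E\|\theta\|_2\ge s\sqrt n/8 .$$
Comparing the two bounds proves the lemma. ∎

**Lemma 16.** *Let $\theta$ range over real $a\times b$ matrices with $a\ge b$, and let $\lambda(\theta)$ be a real function with $\lambda(\theta)\ge1/2$ whenever $\|\theta\|_2\le1/2$. Let $\xi\le2^{-10}$ and $\delta\le1/64$. Suppose that, for every $\theta$, two runs with the same seed agree with probability at least $1-\delta$. Suppose also that the output determines a real matrix $\hat\theta$ which, with probability at least $1-\delta$, satisfies $\|\hat\theta-\lambda(\theta)\theta\|_1\le\xi\sqrt b$ in Schatten $1$-norm. Then $T\ge ab/(2^{13}\xi\delta)$.*

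*Proof.* Let $n=ab$, and let $\theta$ have independent $N(0,s^2)$ entries, where $s\sqrt n=\zeta:=32\xi\le1/32$. We have $\mathbb E\|\theta\|_2^2=s^2ab$ and $\mathbb E\|\theta\|_4^4=s^4ab(a+b+1)\le3s^4a^2b$. Hölder's inequality then gives
$$\mathbb E\|\theta\|_1\ge\frac{(\mathbb E\|\theta\|_2^2)^{3/2}}{(\mathbb E\|\theta\|_4^4)^{1/2}}\ge\zeta\sqrt{b/3}.$$

Let $c_z$ be the partial isometry in the polar decomposition of $\hat\theta$, divided by $\sqrt b$. If the estimate is accurate and $\|\theta\|_2\le1/2$, then
$$\sqrt b\,\langle c_z,\lambda\theta\rangle\ge\|\hat\theta\|_1-\xi\sqrt b\ge\lambda\|\theta\|_1-2\xi\sqrt b,$$
so $\langle c_z,\theta\rangle\ge\|\theta\|_1/\sqrt b-4\xi$. In all other cases, $\langle c_z,\theta\rangle\ge-\|\theta\|_2\ge\|\theta\|_1/\sqrt b-2\|\theta\|_2$.

Since $\mathbb E\big[\|\theta\|_2\,\mathbf 1[\|\theta\|_2>1/2]\big]\le2\zeta^2$, we obtain
$$\mathbb E\langle c_z,\theta\rangle\ge\zeta/\sqrt3-4\xi-2\delta\zeta-4\zeta^2\ge\zeta/4 .$$
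Lemma 15 completes the proof. ∎

### 6.2 Lower bounds on tomography

**Theorem 17.** *Let $d\ge2$ and $\delta\le1/192$. Take $Q=Q_{\rm pure}$ with $\varepsilon\le2^{-10}$, or $Q=Q_{\rm mixed}$ with $\varepsilon\le2^{-10}r^{1/q-1}$. An $(\varepsilon,\delta)$-replicable estimator for the corresponding task needs:*

- *$\Omega(Q/\delta)$ queries in the worst case, and $\Omega(Q)$ in expectation;*
- *in the model with copies, $\Omega(Q^2/\delta^2)$ copies in the worst case, and $\Omega(Q^2/\delta)$ in expectation.*

*The bounds on copies also hold for conditional copies and for copies of a purification.*

*Proof.* Fix a real unit vector $|\phi\rangle=V|0\rangle$, where $V$ is a known unitary. Embed $\theta$ isometrically as a real vector $|\theta\rangle$ orthogonal to $|\phi\rangle$, and let
$$U_\theta=\exp\big(|\theta\rangle\langle\phi|-|\phi\rangle\langle\theta|\big)V .$$
With $\operatorname{sinc}t=(\sin t)/t$, this unitary prepares
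$$|\psi_\theta\rangle=\cos(\|\theta\|_2)\,|\phi\rangle+\operatorname{sinc}(\|\theta\|_2)\,|\theta\rangle .$$

We have $\|U_\theta-U_{\theta'}\|\le\|\theta-\theta'\|_2$. By the hybrid argument [BBBV97], an algorithm making at most $T$ queries has sensitivity $T$. For real unit vectors,
$$\|\psi^{\otimes N}-\psi'^{\otimes N}\|_2^2=2-2\langle\psi,\psi'\rangle^N\le N\|\psi-\psi'\|_2^2 .$$
So an algorithm using $N$ copies, of any of the three kinds, has sensitivity $\sqrt N$. For the worst-case bounds, it remains to show that the sensitivity is $\Omega(Q/\delta)$.

*Pure states.* Let $b=1$, and let $a\le d-1$ be the largest integer with $\xi:=\varepsilon a^{1/2-1/q}\le2^{-10}$. Take $|\phi\rangle=|0\rangle$ and place $\theta$ on the next $a$ coordinates. The real parts of the estimates of these coordinates are within Euclidean distance $\xi$ of $\operatorname{sinc}(\|\theta\|_2)\,\theta$. For a single column, this is the Schatten $1$-norm. Lemma 16 gives sensitivity
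$$\Omega\big(a^{1/2+1/q}/(\varepsilon\delta)\big)=\Omega(Q_{\rm pure}/\delta).$$

*Mixed states.* Let $b=\min\{r,\lfloor d/2\rfloor\}$ and $a=d-b$. With indices starting at $0$, take
$$|\phi\rangle=\frac1{\sqrt b}\sum_{i<b}|i\rangle|i\rangle,\qquad|\theta\rangle=\sum_{j<a,\ i<b}\theta_{ji}\,|b+j\rangle|i\rangle .$$
The reduced state on the first register has rank at most $b$. Its lower-left $a\times b$ block is $\operatorname{sinc}(2\|\theta\|_2)\,\theta/\sqrt b$.

Let $\hat\theta$ be $\sqrt b$ times the real part of that block of the estimate. Taking a block or a real part does not increase a Schatten norm. So Lemma 16 applies with $\xi=\varepsilon b^{1-1/q}$, and gives sensitivity
$$\Omega\big(ab^{1/q}/(\varepsilon\delta)\big)=\Omega(Q_{\rm mixed}/\delta).$$

Finally, suppose that the expected cost is at most $C$ on every input. Stop the algorithm before its cost exceeds $C/\delta$. By Markov's inequality, the result is an $(\varepsilon,3\delta)$-replicable estimator. The worst-case bounds apply to it, since they only used $\delta\le1/64$. This gives the bounds in expectation. ∎

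For the operator norm, restricting to $r=1$ shows that the bounds hold for all $\varepsilon\le2^{-10}$. The pure-state case with $q=\infty$ shows that the term $\sigma/(\varepsilon\delta)$ in Theorem 10 cannot be improved in general, beyond logarithms.

## 7 Open problems

**The remaining overhead.** At constant $\delta$, our upper and lower bounds differ by a factor $2^{O(\sqrt{\log m\log\log m})}$, besides logarithms. Shorter lists require the exponents $\beta_v$ to grow faster, and this narrows the energy gap at the root. We do not know whether a different construction has polylogarithmic overhead.

**Adaptivity.** Algorithm 1 chooses each batch of observables using the seed and the previous results. What is the best query complexity with a fixed number of batches? Can an algorithm that makes all its queries before seeing the seed improve on $d^{3/2}$ for pure states?

**Preparation without an inverse.** Copies require $d^2$ samples, while the unitary and its inverse require $d^{1+o(1)}$ queries. Our methods do not determine where access to $U$ alone falls between the two.
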